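\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb R}
\newcommand{\gM}{\mathcal M}
\newcommand{\gS}{\mathcal S}
\newcommand{\gG}{\mathcal G}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Building Neural Level Sets from Two Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atzmon et al.\ (2019) showed that the boundary of a polytope, possibly non-convex and unbounded, is the zero level set of a ReLU network. Their proof covers the interior of the polytope by overlapping convex pieces, and needs a case analysis for points on the extended face planes.

We give a proof of a few lines that uses neither the cover nor the case analysis, and relies on no representation theorem. The network is a difference of two maxima of signed sums of the face equations. It is positive inside the polytope and negative outside, and this follows from the equality case of $\sum_i \pm h_i\le\sum_i\abs{h_i}$. A short additional argument gives an explicit network with two hidden layers.
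\end{abstract}

\section{Introduction}

A network $F:\Real^d\to\Real$ describes a shape, or the decision boundary of a classifier, through its \emph{neural level set}
\begin{equation}
\gS=\set{x\in\Real^d \ \Big\vert\ F(x)=0}.
\end{equation}
Throughout, $F$ is a multilayer perceptron (MLP): a composition of affine maps alternating with the coordinatewise ReLU activation $\sigma(t)=\max\set{0,t}$. The universality theorem of Atzmon et al.\ \cite[Theorem 1]{atzmon} says that every watertight piecewise linear hypersurface, that is, the boundary of a $d$-dimensional polytope, is such a level set.

Our goal is a simpler proof of this theorem, including the property that $F$ has opposite signs on the two sides of the hypersurface. The obstacle is that the plane of a face extends beyond the face. These planes cut space into convex cells, and it is easy to build a function that is positive on the inner cells and negative on the outer ones. But the obvious such function vanishes on \emph{all} walls between cells, including walls that are not part of the hypersurface.

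Our key observation concerns the convex function $H=\sum_i\abs{h_i}$, where $h_i=0$ are the face planes. It has one affine piece for each cell. The maximum of the inner pieces touches $H$ exactly on the closure of the inside, and the maximum of the outer pieces touches $H$ exactly on the closure of the outside. The two maxima therefore agree exactly on the hypersurface. No wall needs separate treatment.

The ingredients are classical. Describing a cell decomposition by a maximum of affine functions is the basis of the theory of power diagrams \cite{aurenhammer}. Every piecewise linear function is a difference of two such maxima \cite{kripfganz}, and convex functions that bend along an entire hyperplane arrangement, as $H$ does, are a standard tool for finding these decompositions \cite{hertrich,decomposition}. Decision boundaries of differences of maxima are studied in \cite{zhang,piwek,tropical}; in particular, \cite{tropical} describes the boundary of a given network by attaching signs to the linear regions of a convex function. We run that description in reverse, starting from the hypersurface. The contribution is the resulting proof, which we have not seen elsewhere.

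\section{Difference of maxima}\label{s:construction}

Let $\gM=\partial P$, where $P\subset\Real^d$ is a $d$-dimensional polytope that need not be convex, connected or bounded. We use only two properties: (i) $P$ is the closure of its interior; and (ii) $\gM$ is contained in finitely many hyperplanes $h_i(x)=a_i^Tx+b_i=0$, with $a_i\neq0$, $i\in[k]$, for instance the planes of its faces.

The two \emph{sides} of $\gM$ are the open sets $\Omega_+=\operatorname{int}P$ and $\Omega_-=\Real^d\setminus P$. They satisfy
\begin{equation}\label{e:sides}
\Real^d=\Omega_+\sqcup\gM\sqcup\Omega_-,\qquad \partial\Omega_+=\partial\Omega_-=\gM .
\end{equation}
If a side is empty then so is $\gM$, and a constant $F=\pm1$ represents it. We assume from now on that both sides are non-empty.

\paragraph{The construction.}
Call $p\in\Real^d$ \emph{generic} if $h_i(p)\ne0$ for all $i\in[k]$. Generic points are dense in every open set. For a non-empty open set $\Omega$, define
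\begin{equation}\label{e:def}
H(x)=\sum_{i=1}^k\abs{h_i(x)},\qquad
\ell_p(x)=\sum_{i=1}^k\sign\big(h_i(p)\big)\,h_i(x),\qquad
f_\Omega(x)=\max_{\substack{p\in\Omega\\ p\text{ generic}}}\ell_p(x).
\end{equation}
The affine function $\ell_p$ depends on $p$ only through $k$ signs. Thus $f_\Omega$ is a maximum of finitely many affine functions, and is continuous. All the geometry we need is in the following lemma (proved in Appendix~\ref{app:proofs}).

\begin{lemma}\label{lem:touch}
Let $\Omega$ be a non-empty open set with $\partial\Omega\subset\bigcup_i\set{h_i=0}$. Then $f_\Omega\le H$, with equality exactly on $\overline\Omega$.
\end{lemma}

Our network is
\begin{equation}\label{e:F}
F=f_{\Omega_+}-f_{\Omega_-}.
\end{equation}

\paragraph{Example.}
Let $P=\set{x_1\ge0}\cup\set{x_2\ge0}\subset\Real^2$, with $h_1=x_1$ and $h_2=x_2$. Three quadrants are inside and one is outside, so
\[
F=\max\set{x_1+x_2,\ x_1-x_2,\ -x_1+x_2}-(-x_1-x_2)=2\max\set{x_1+x_2,\ x_1,\ x_2}.
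\]
This vanishes exactly on the two non-positive half-axes, which form $\gM$. It is positive on the two positive half-axes, although these also lie on the face planes.

\paragraph{Relation to Atzmon et al.\ \cite{atzmon}.}
Theirs is the closest work, and the only published proof of the theorem that we know. It starts from the same functions $h_i$ and forms a convex polytope $P_\lambda=\bigcap_i\set{\lambda_ih_i\ge0}$ for each $\lambda\in\set{-1,0,1}^k$. Its main step is to show that the interiors of those $P_\lambda$ contained in $P$ cover the interior of $P$. Generic points are handled first, by showing that each cell lies on one side of $\gM$. For a point on some of the planes, all cells around it are shown to lie in $P$, and their union is identified with another $P_\lambda$. The network is then $\max_\lambda\min_i\lambda_ih_i$. (The minimum must be read over $\lambda_i\ne0$; otherwise it gives a zero at the interior point $(1,0)$ of the example.) Lemma~\ref{lem:touch} replaces this whole argument by one inequality and one segment crossing, and continuity takes care of points on the planes. The final step, writing a maximum with ReLUs, is standard and is the same as in \cite{arora,atzmon}.

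\paragraph{Relation to distance and penalty functions.}
Two folklore constructions are also relevant. One can take the signed $L_\infty$ distance to $\gM$ and apply the theorem that every continuous piecewise linear function is an MLP \cite[Theorem 2.1]{arora}. The work then lies in that theorem, and in showing that the distance is piecewise linear. Alternatively, one can cut $\gM$ into convex pieces $\bigcap_i\set{g_{ji}\le0}$ and take the penalty $\min_j\sum_i\sigma(g_{ji})$. This has the correct zero set, but it requires the decomposition, and it is non-negative, so it does not tell inside from outside. Since $H-\ell_p=2\sum_i\sigma(-\sign(h_i(p))h_i)$ for generic $p$, Equation~\ref{e:F} can be viewed as a difference of two such penalties, one for each side, in which $H$ cancels.

\section{Universality}

Applying Lemma~\ref{lem:touch} to both sides of $\gM$ gives the theorem of \cite{atzmon}, together with the signs.

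\begin{theorem}\label{thm:main}
Let $\gM=\partial P\subset\Real^d$ be a watertight piecewise linear hypersurface, bounded or not. There is a ReLU MLP $F:\Real^d\to\Real$ that is positive on $\operatorname{int}P$, zero on $\gM$, and negative outside $P$. In particular, its level set $\gS$ equals $\gM$.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. It does not depend on the two extensions below.

\paragraph{Lower-dimensional pieces.}
Property (i) can be dropped for sets given by inequalities. Let $X\ne\emptyset,\Real^d$ be any Boolean combination of the half-spaces $\set{h_i\ge0}$ and $\set{h_i\le0}$, such as a finite union of convex polyhedra of arbitrary dimensions. Put $\tilde f_X=\max_{p\in X}\ell_p$, now over all $p\in X$ and with $\sign 0=0$. Again $\tilde f_X\le H$, with equality on $X$ and hence on $\overline X$. Conversely, suppose $\ell_p(x)=H(x)$ with $p\in X$. Then each $h_i(x)$ is zero or has the sign of $h_i(p)$. The points $(1-t)p+tx$, $0\le t<1$, thus have the same signs as $p$ and lie in $X$, so $x\in\overline X$. The same holds for the complement of $X$, and therefore $\tilde f_X-\tilde f_{\Real^d\setminus X}$ vanishes exactly on $\partial X$.

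\paragraph{Two hidden layers.}
Recent work shows that every ReLU MLP can be rewritten with two hidden layers \cite{brunck,zimmermann}, so Theorem~\ref{thm:main} implies the following statement.

\begin{theorem}\label{thm:two}
The MLP in Theorem~\ref{thm:main} can be chosen to have two hidden layers.
\end{theorem}

Appendix~\ref{app:proofs} gives a direct proof that avoids these much harder results. It recovers the convex cover of \cite{atzmon} from Lemma~\ref{lem:touch}, and then uses the fact that only the sign of a minimum has to be computed.

\section{Conclusions}

The universality of neural level sets follows from dividing the affine pieces of $\sum_i\abs{h_i}$ into inner and outer ones and comparing the two maxima. The construction needs only the face planes and the side on which each cell lies. We have not tried to minimize the size of the network: Equation~\ref{e:F} uses one affine function per cell, which can be far more than necessary, for instance when $P$ is convex.

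\appendix
\section{Proofs}\label{app:proofs}
\setcounter{theorem}{0}
\setcounter{lemma}{0}

\begin{lemma}
Let $\Omega$ be a non-empty open set with $\partial\Omega\subset\bigcup_i\set{h_i=0}$. Then $f_\Omega\le H$, with equality exactly on $\overline\Omega$.
\end{lemma}
\begin{proof}
Comparing terms in Equation~\ref{e:def} gives $\ell_p\le H$ and $\ell_p(p)=H(p)$. So $f_\Omega\le H$, with equality at the generic points of $\Omega$ and, by continuity, on $\overline\Omega$.

Let $x\notin\overline\Omega$ and let $p\in\Omega$ be generic. The segment from $p$ to $x$ meets $\partial\Omega$ strictly between its endpoints, and some $h_i$ vanishes there. As $h_i$ is affine and $h_i(p)\ne0$, we get $h_i(p)h_i(x)<0$. The $i$-th term of $\ell_p(x)$ is then negative, so $\ell_p(x)<H(x)$. There are finitely many functions $\ell_p$, hence $f_\Omega(x)<H(x)$.
\end{proof}

\begin{theorem}
Let $\gM=\partial P\subset\Real^d$ be a watertight piecewise linear hypersurface, bounded or not. There is a ReLU MLP $F:\Real^d\to\Real$ that is positive on $\operatorname{int}P$, zero on $\gM$, and negative outside $P$. In particular, its level set $\gS$ equals $\gM$.
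\end{theorem}
\begin{proof}
By Equation~\ref{e:sides} and Lemma~\ref{lem:touch},
\[
f_{\Omega_+}=H>f_{\Omega_-}\ \text{ on }\Omega_+,\qquad
f_{\Omega_+}=H=f_{\Omega_-}\ \text{ on }\gM,\qquad
f_{\Omega_+}<H=f_{\Omega_-}\ \text{ on }\Omega_-.
\]
So $F=f_{\Omega_+}-f_{\Omega_-}$ has the required signs. To compute $F$ by an MLP, start with the affine map that lists the finitely many $\ell_p(x)$. A hidden layer can replace two entries $a,b$ by $\max\set{a,b}=\sigma(a-b)+\sigma(b)-\sigma(-b)$ while passing on every other entry $c=\sigma(c)-\sigma(-c)$. Repeat until only the two maxima remain, and subtract.
\end{proof}

\begin{theorem}
The MLP in Theorem~\ref{thm:main} can be chosen to have two hidden layers.
\end{theorem}
\begin{proof}
For $x\notin\gM$, let $G_x$ be the set of functions among $\pm h_1,\dots,\pm h_k$ that are positive at $x$. Let $U_x\ni x$ be the open set on which all members of $G_x$ are positive. We claim that $U_x$ lies in the side containing $x$, say $\Omega_+$. Otherwise $U_x$ meets $\overline{\Omega_-}$, and being open it contains a generic $p\in\Omega_-$. Then $h_i(p)$ has the sign of $h_i(x)$ whenever $h_i(x)\ne0$, so $\ell_p(x)=H(x)$. This contradicts Lemma~\ref{lem:touch} for $\Omega_-$. In particular $U_x\ne\Real^d$, so $G_x\ne\emptyset$.

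For $G=G_x$ define
\[
\psi_G=\sum_{g\in G}\sigma\Big(g-\sum_{g'\in G}\sigma(g-g')\Big).
\]
Evaluate at any point, and let $m$ be the least value of a member of $G$ there. Each inner sum is at least $g-m$, and is zero when $g=m$. So the arguments of the outer ReLUs are all at most $m$, and one of them equals $m$. Hence $\psi_G$ is positive on $U_x$ and zero elsewhere.

The families $\gG_\pm=\set{G_x\mid x\in\Omega_\pm}$ are finite, and $\Omega_\pm=\bigcup_{x\in\Omega_\pm}U_x$. Therefore
\[
\sum_{G\in\gG_+}\psi_G-\sum_{G\in\gG_-}\psi_G
\]
is positive on $\Omega_+$, negative on $\Omega_-$, and zero on $\gM$. Writing the leading term $g$ in each outer ReLU as $\sigma(g)-\sigma(-g)$ exhibits this function as an MLP with two hidden layers.
\end{proof}

\end{document}
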